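# Sensor Selection for Kalman Filtering: NP-Hardness from a Single Set Cover Reduction

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the problem of choosing sensors, within a budget, so that the steady state *a priori* or *a posteriori* error covariance of a Kalman filter has the smallest trace. Zhang, Ayoub and Sundaram proved that both versions are NP-hard, even for stable systems. We give a short proof of their theorem. It uses one reduction from set cover and one geometric series, and it requires no Riccati equation or controllability theory. The instances have dynamics matrix $aI$, unit sensor costs and noiseless vector-valued sensors. Changing only the number $a$ gives hardness for stable systems, hardness of finding a feasible selection (at $a=1$), and the known impossibility of constant-factor approximation unless P = NP. A separate, longer argument gives the same three conclusions for scalar sensors that each measure one state, with identity noise covariances and a non-diagonal dynamics matrix.

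*Key words:* Sensor selection; Kalman filters; Complexity; Set cover.

## 1 Introduction

The accuracy of a Kalman filter depends on which sensors are installed, and a budget usually allows only some of the candidates. Minimizing the trace of the steady state *a priori* (resp. *a posteriori*) error covariance under such a budget is called the priori (resp. posteriori) *Kalman filtering sensor selection (KFSS)* problem.

In [10], Zhang, Ayoub and Sundaram showed that both problems are NP-hard (their Theorem 1), and remain so for stable systems (their Theorem 2). The first proof also shows that a feasible selection is hard to find under unit costs. It passes from feasibility to detectability, then to stabilizability and controllability, and finally invokes Olshevsky's encoding of hitting set in the eigenvectors of a matrix [6]. The second proof encodes the knapsack problem in the sensor costs and noise variances, with a different system for each objective.

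In [8,9], Ye et al. proved that neither problem has a polynomial-time constant-factor approximation unless P = NP, even for stable systems with scalar sensors of unit cost. They reduce from exact cover by 3-sets. The analysis in [8] uses an orthogonal change of coordinates, the explicit solution of a scalar Riccati equation and the monotonicity of that solution. This reduction is the one presented in the recent survey [3].

Covering problems are a familiar source of hardness in this area. They have been used for minimal controllability [6,7], minimal actuator selection [2], and sensor selection in factored Markov decision processes [4].

In this paper, we let the states be independent and let each sensor report a subset of them. Our first contribution is the resulting proof of the theorem of [10]. Both objectives become affine functions of the number of states that no chosen sensor reports, so the KFSS problems contain set cover directly. The calculation replaces both reductions of [10]. It also yields inapproximability, although with vector-valued sensors. Two ingredients are borrowed. The decoupled system with $A=aI$ and noiseless sensors comes from the knapsack proof in [10], and the idea of widening a gap by moving an eigenvalue toward the unit circle comes from [8].

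The formulation in [10] allows vector-valued sensors, but the hard instances in [8–10] have scalar ones. Our second contribution is to show that the covering argument extends to scalar sensors, with unit costs and with identity measurement and noise covariance matrices. The proof of the main theorem does not depend on this extension.

Section 2 states the problems, Section 3 proves the main theorem, Section 4 treats scalar sensors, and Section 5 concludes.

### 1.1 Notation and Terminology

We write $I$ for an identity matrix and $x_U$ for the subvector of $x$ indexed by a set $U$. The relation $M\preceq N$ means that $N-M$ is positive semidefinite, and $\|M\|_\infty$ is the largest absolute row sum of $M$. A square matrix is *stable* if its eigenvalues lie in the open unit disc. All problem data are rational.

## 2 Problem Formulation

We use the model of [10]. The state $x[k]\in\mathbb{R}^n$ and the outputs of $q$ candidate sensors obey

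$$x[k+1]=Ax[k]+w[k],\qquad y_i[k]=C_ix[k]+v_i[k],\quad i=1,\dots,q, \tag{1}$$

where $C_i\in\mathbb{R}^{s_i\times n}$. Let $C$ and $v[k]$ be obtained by stacking the $C_i$ and the $v_i[k]$. The noises $w$ and $v$ are zero-mean, white and Gaussian, with covariances $W\succeq0$ and $V\succeq0$. The initial state is Gaussian with an arbitrary covariance $\Sigma_{0|0}$, and $x[0]$, $w$ and $v$ are independent. The pair $(A,W^{1/2})$ is assumed stabilizable and the pair $(A,C)$ detectable. In all our instances $W=I$ and $C$ has full column rank, so both assumptions hold.

Sensor $i$ costs $b_i\ge0$, and the budget is $B$. A selection is an indicator vector $z\in\{0,1\}^q$. The Kalman filter computes the conditional mean of the state given the selected measurements. Its *a posteriori* error covariance $\Sigma_{k|k}(z)$ is therefore the conditional covariance of $x[k]$ given those measurements at times $1,\dots,k$. Its *a priori* error covariance is

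$$\Sigma_{k+1|k}(z)=A\Sigma_{k|k}(z)A^T+W. \tag{2}$$

**Definition 1 (Feasible Selection)** *A selection $z$ is feasible if $b^Tz\le B$ and the sequences $\Sigma_{k|k-1}(z)$ and $\Sigma_{k|k}(z)$ have finite limits that are the same for every $\Sigma_{0|0}$. We call these limits $\Sigma(z)$ and $\Sigma^*(z)$, respectively.*

**Problem 1 (Priori KFSS)** *Given $A,C,W,V,b$ and $B$, find a feasible $z$ minimizing $\operatorname{trace}(\Sigma(z))$, or report that none is feasible.*

**Problem 2 (Posteriori KFSS)** *Given the same data, find a feasible $z$ minimizing $\operatorname{trace}(\Sigma^*(z))$, or report that none is feasible.*

A *$\rho$-approximation algorithm* returns a feasible selection whose objective is at most $\rho$ times the optimum. Rounding up if necessary, we take $\rho$ to be a positive integer.

## 3 Complexity of the Priori and Posteriori KFSS Problems

We reduce from the following NP-complete problem [5].

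**Problem 3 (Set Cover)** *Given nonempty sets $S_1,\dots,S_q$ with union $\{1,\dots,n\}$ and an integer $B\geq 1$, decide whether at most $B$ of them have the same union.*

**Theorem 1** *The priori and posteriori KFSS problems are NP-hard, even when $A$ is stable. More precisely, consider instances with $A=aI$, $W=I$, $V=0$ and unit costs, in which each sensor reports a subset of the state coordinates.*

*(a) For $a=\frac12$, both problems are NP-hard.*

*(b) For $a=1$, it is NP-hard to decide whether a feasible selection exists.*

*(c) If $a\in(0,1)$ is part of the input, neither problem has a polynomial-time $\rho$-approximation algorithm for any constant $\rho$, unless P = NP.*

**PROOF.** Given a set cover instance, take $n$ states and budget $B$, and let sensor $i$ report $x_{S_i}$. Fix a selection $z$ within the budget. Let $U$ be the set of elements that it leaves uncovered, and let $u=|U|$.

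The coordinates outside $U$ are measured exactly, so $\Sigma_{k|k}(z)$ vanishes outside its $U\times U$ block for $k\ge1$. The remaining coordinates satisfy

$$x_U[k]=a^kx_U[0]+\sum_{l=0}^{k-1}a^{k-1-l}w_U[l].$$

The selected measurements do not involve $w_U$, so the sum is independent of these measurements and $x[0]$ jointly. Hence the $U\times U$ block equals

$$a^{2k}P_k+\left(1+a^2+\dots+a^{2(k-1)}\right)I, \tag{3}$$

where $P_k$ is the conditional covariance of $x_U[0]$ and satisfies $0\preceq P_k\preceq\operatorname{Cov}(x_U[0])$. For $0<a<1$, this block tends to $(1-a^2)^{-1}I$ for every $\Sigma_{0|0}$. Together with (2), this shows that $z$ is feasible and

$$\operatorname{trace}(\Sigma^*(z))=\frac{u}{1-a^2},\qquad \operatorname{trace}(\Sigma(z))=n+\frac{a^2u}{1-a^2}. \tag{4}$$

(a) Both traces in (4) are strictly increasing in $u$. Thus an optimal selection for either problem is a cover if and only if a cover of size at most $B$ exists.

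(b) Let $a=1$. If $u\ge1$, then (3) diverges. If $u=0$, then $\Sigma_{k|k}(z)=0$ and $\Sigma_{k+1|k}(z)=I$ for all $k\ge1$. Thus the feasible selections are exactly the covers of size at most $B$.

(c) Let $a=1-\frac{1}{2\rho n}$, so that $1-a^2<2(1-a)=\frac{1}{\rho n}$. By (4), both traces are at most $n$ for a cover. For any other selection, both are at least $(1-a^2)^{-1}>\rho n$. Thus a $\rho$-approximation algorithm returns a cover whenever one of size at most $B$ exists. □

**Remark 1** *Part (a) gives the statements of Theorems 1 and 2 of [10], and part (b) gives the accompanying observation on feasibility under unit costs. The knapsack reduction in [10] is also short, but it gives neither (b) nor hardness under unit costs, and it depends on large numerical data. In part (a), every matrix entry is $0$, $\frac12$ or $1$, so the hardness holds in the strong sense.*

## 4 Complexity with Scalar Sensors

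In this section, each sensor measures a single state. An uncovered element will again have error variance at least $(1-a^2)^{-1}$. One scalar output must now track several elements, which we arrange by giving them different frequencies. We reduce from the following NP-complete special case of set cover [5].

**Problem 4 (Three-Dimensional Matching)** *Given disjoint sets $E_1,E_2,E_3$ of size $m$ and a set of triples $T\subseteq E_1\times E_2\times E_3$, decide whether some $m$ triples in $T$ cover all $3m$ elements. Such a family is called a perfect matching.*

Write $\tilde C$ for the measurement matrix of the selected sensors. We will use the following textbook fact, only to ensure that limits exist.

**Lemma 1 ([1])** *Suppose that $W$ and $V$ are positive definite and that $A-K\tilde C$ is stable for some matrix $K$. Then $\Sigma_{k|k-1}(z)$ and $\Sigma_{k|k}(z)$ have finite limits that do not depend on $\Sigma_{0|0}$.*

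**Theorem 2** *Consider instances with scalar sensors, $C=W=V=I$ and unit costs. It is NP-hard to decide whether a feasible selection exists. If $A$ is also required to be stable, both KFSS problems are NP-hard, and neither has a polynomial-time $\rho$-approximation algorithm for any constant $\rho$, unless P = NP.*

**PROOF.** Let $0<a\le1$, and define the orthogonal matrices

$$G_1=[1],\qquad G_2=[-1],\qquad G_3=\begin{bmatrix}0&-1\\1&0\end{bmatrix}.$$

Give each element $e\in E_j$ a state block $\xi_e$, and each triple $t\in T$ a scalar state $r_t$, with

$$\xi_e[k+1]=aG_j\xi_e[k]+w_e[k],\qquad r_t[k+1]=a\sum_{e\in t}(\xi_e[k])_1+w_t[k].$$

There are $n=4m+|T|$ states. The dynamics matrix is $A=aA_1$, where $A_1$ does not depend on $a$. The eigenvalues of $A$ lie in $\{0,\pm a,\pm a\sqrt{-1}\}$, so $A$ is stable when $a<1$. Set $B=m$. Call $z$ a *matching selection* if it consists of the sensors on $r_t$ for the triples $t$ of a perfect matching.

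First suppose that $z$ is within the budget but is not a matching selection, and take $\Sigma_{0|0}=0$. A sensor on $r_t$ involves the noises of three elements, and a sensor on a coordinate of $\xi_e$ involves the noise of one. Only a matching selection can involve all $3m$ elements using at most $m$ sensors. Hence some $\xi_e$ is independent of all selected measurements. Since $G_j$ is orthogonal,

$$\operatorname{trace}(\Sigma_{k|k-1}(z))\ge\operatorname{trace}(\Sigma_{k|k}(z))\ge1+a^2+\dots+a^{2(k-1)}. \tag{5}$$

Next suppose that $z$ is a matching selection. We bound the Kalman error by that of an explicit observer. Let $G=\operatorname{diag}(G_1,G_2,G_3)$, $c=[1\ \ 1\ \ 1\ \ 0]$ and $\ell=[\frac14\ \ \frac14\ \ {-\frac12}\ \ 0]^T$. Then

$$c(\lambda I-G)^{-1}\ell=\frac{1}{4(\lambda-1)}+\frac{1}{4(\lambda+1)}-\frac{\lambda}{2(\lambda^2+1)}=\frac{\lambda}{\lambda^4-1}.$$

By the Schur complement formula, the $5\times5$ matrix

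$$N=\begin{bmatrix}G&-\ell\\c&0\end{bmatrix}$$

has characteristic polynomial $(\lambda^4-1)\left(\lambda+\frac{\lambda}{\lambda^4-1}\right)=\lambda^5$. Thus $N^5=0$.

Let $L$ be the $n\times m$ matrix whose column for a matched triple $t$ equals $\ell$ on the four coordinates of $(\xi_e)_{e\in t}$ and is zero elsewhere. Order the states in groups $((\xi_e)_{e\in t},r_t)$, one for each matched triple, followed by the states of the unmatched triples. Then, for some matrix $H$,

$$F\triangleq A_1-L\tilde C=\begin{bmatrix}\operatorname{diag}(N,\dots,N)&0\\H&0\end{bmatrix}.$$

It follows that $F^6=0$. Each row of $H$ has three nonzero entries, all equal to one, so $\|F\|_\infty\le3$. Also $\|L\|_\infty=\frac12$. Since $A-aL\tilde C=aF$ is nilpotent, $z$ is feasible by Lemma 1.

Let $\tilde y$ and $\tilde v$ be the selected outputs and their noises. Consider the predictor

$$\hat x[k+1]=A\hat x[k]+aL(\tilde y[k]-\tilde C\hat x[k]),\qquad \hat x[1]=0.$$

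Its error $\varepsilon=x-\hat x$ satisfies $\varepsilon[k+1]=aF\varepsilon[k]+w[k]-aL\tilde v[k]$. Hence, for $k\ge7$,

$$\varepsilon[k]=\sum_{j=0}^{5}(aF)^j\left(w[k-1-j]-aL\tilde v[k-1-j]\right).$$

Each coordinate of $\varepsilon[k]$ is a combination of independent standard Gaussian variables. The absolute values of its coefficients sum to at most $\frac32\sum_{j=0}^5 3^j=546$, so its second moment is at most $\kappa\triangleq546^2$. The Kalman filter minimizes mean square error, and therefore

$$\operatorname{trace}(\Sigma^*(z))\le\operatorname{trace}(\Sigma(z))\le\kappa n. \tag{6}$$

For $a=1$, the bound (5) diverges, so the feasible selections are exactly the matching selections. This proves the first claim.

Finally, let $a=1-\frac{1}{2\rho\kappa n}$. Then $A$ is stable, and every selection within the budget is feasible by Lemma 1 with $K=0$. By (5), every such selection that is not a matching selection has both traces at least $(1-a^2)^{-1}>\rho\kappa n$. By (6), a $\rho$-approximation algorithm therefore returns a matching selection whenever a perfect matching exists. The case $\rho=1$ gives NP-hardness. □

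**Remark 2** *Feeding element states into one state per set is a known way to encode set cover in sensor placement; see, e.g., [11]. The predictor above is a standard deadbeat observer. Its gain is scaled by $a$, which makes the bound (6) uniform as $a$ approaches one.*

## 5 Conclusion

We proved that the priori and posteriori KFSS problems are NP-hard, even for stable systems, by showing that on decoupled systems with noiseless vector-valued sensors both objectives count uncovered elements. The same formula gives hardness of feasibility and of constant-factor approximation. A second construction gives these conclusions for scalar sensors with $C=W=V=I$ and unit costs. In both constructions, the large gap for the priori problem comes from eigenvalues close to the unit circle. The best approximation ratio achievable when the spectral radius is bounded away from one is not addressed here.
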